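# MINIMAX ACTIVE LEARNING OF LINEAR SEPARATORS WITH AN UNKNOWN NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shayovitz and Feder proposed the minimax log-loss regret as a criterion for active learning, and reported exponential decay for linear separators at a fixed noise level. We study this criterion when labels are flipped independently with a probability known only to lie in an interval $[\underline p,\bar p]$, where $0<\underline p<\bar p<1/2$, and any feature may be queried. The regret is then that of predicting a coin of unknown bias, plus an exponentially small excess. In the first part of this paper, we show that a small excess requires the learner to determine exactly how many of its labels were flipped. In the second part, we find what this costs. For thresholds with a uniform test feature we obtain the exact exponent of the excess. For homogeneous separators in $\mathbb R^d$, with the test feature uniform on a ball, the exponent is at most $((d-1)/C+d/C_1)^{-1}$, and this is attained up to a factor that tends to one as $d\to\infty$. Here $C$ is the capacity and $C_1$ is Burnashev's constant at noise level $\bar p$.

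**Index Terms**— Active Learning, Minimax Regret, Linear Separator, Error Exponents, Feedback

## 1. INTRODUCTION

An active learner chooses which features to label. When the labels are noisy, its task resembles communication with feedback: the separator is the message and each query is a channel use.

This analogy has produced several algorithms. Horstein's scheme [3], an instance of Posterior Matching (PM) [4], queries the posterior median. Burnashev and Zigangirov [5] proved that a discretized version locates a threshold with exponentially small error; see also [6]. Chen, Hassani and Karbasi [7] learn halfspaces by combining two dimensional searches. These works measure the error of the estimated separator, and do not ask for label probabilities.

Another approach scores predicted probabilities by the log-loss. Building on [13], Shayovitz and Feder [1, 2] expressed the minimax regret of active learning as a conditional capacity. In [1] they report decay exponents $C$ for thresholds and $C/d$ in dimension $d$. Their class is described by a separator and a noise level, but the analysis holds the noise level fixed. If it is unknown, estimating it costs about $1/(2N)$ after $N$ labels. One may still hope that this is the only cost, and that the rest of the regret decays with the same exponents.

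We show that it does not, however short the interval of noise levels is. In the first part, the excess regret is reduced to a search problem in which the number of flipped labels must also be found. In the second part, this problem is solved exactly for thresholds, and to first order in $1/d$ for linear separators. For $\bar p=0.1$, where $C=0.368$ nats, the exponents are $0.165$ and $(0.304+o(1))/d$.

Several tools come from feedback coding: Berlekamp's three-message argument [9], bisection of a tilted posterior [5, 10], and confirmation phases [11, 12]. Gallager's function appears in bounds on estimation error in [8]. To our knowledge, the excess regret has not been studied before. The main new argument is the multidimensional converse. It shows that every policy must devote $d$ separate groups of queries to confirmation, and that these queries cannot also help the search.

## 2. PROBLEM FORMULATION

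In this section we define the excess regret. A separator $\theta$ gives the feature $x$ a clean label $v_\theta(x)$. We consider two classes.

- **Thresholds:** $\theta\in[0,1)$ and $v_\theta(x)=1\{x>\theta\}$. The test feature $X$ is uniform on $[0,1]$.
- **Homogeneous separators:** $v_w(x)=1\{w^Tx>0\}$ for a unit vector $w\in\mathbb R^d$. The test feature is uniform on a centered ball.

Every label, including those of repeated queries and the test label $Y$, is flipped independently with probability $p\in[\underline p,\bar p]$. The learner selects $N$ features sequentially, possibly at random. Let $\mathcal D$ denote its features, labels and random seed. The minimax regret is

$$R_N=\inf_{\text{policy},\,q}\ \sup_{\theta,p}\ \mathbf E\log\frac{P(Y|X,\theta,p)}{q(Y|X,\mathcal D)}.\tag{1}$$

As in the capacity formula of [1], the parameter does not depend on the test feature.

If $\theta$ were known, the labels would reveal $N$ tosses of a coin, whatever the policy. The regret would be

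$$R_N^\circ=\min_\beta\max_p\ \mathbf E\,D(p\,\|\,\beta(K)),\qquad K\sim\mathrm{Bin}(N,p).\tag{2}$$

It is classical that $R_N^\circ\sim1/(2N)$ (cf. [14]); our proofs use only $R_N^\circ\to0$. The *excess regret* is $\Delta_N=R_N-R_N^\circ$.

Logarithms are natural and $h$ is the binary entropy. With $\bar q=1-\bar p$ and $\Lambda=\log(\bar q/\bar p)$, put

$$C=\log2-h(\bar p),\qquad C_1=(\bar q-\bar p)\Lambda,\qquad E_B=-\log\big(\bar p^{1/3}\bar q^{2/3}+\bar p^{2/3}\bar q^{1/3}\big),$$

$$E_0(\rho)=\rho\log2-(1+\rho)\log\big(\bar p^{1/(1+\rho)}+\bar q^{1/(1+\rho)}\big).$$

Here $E_B$ is Berlekamp's zero-rate exponent and $E_0$ is Gallager's function.

Let $K_t(z)$ count the labels among the first $t$ that contradict the separator $z$, and let $K=K_N$. A *cell* is a set of all separators giving specified clean labels to the queries so far. Under a uniform prior, $\theta$ is uniform on its cell, given that cell and the labels.

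## 3. EXCESS REGRET AND THE NUMBER OF FLIPS

In this section the excess regret is reduced to a search problem. For a policy and an estimate $\hat\theta$, define

$$\mathrm{err}(\theta,p)=P\big(K(\hat\theta)\ne K(\theta)\big)+P\big(v_{\hat\theta}(X)\ne v_\theta(X)\big).$$

**Theorem 3.1.** *For either class and every prior $\mu$ on the separator,*

$$e^{-o(N)}\inf\int\mathrm{err}(\theta,\bar p)\,d\mu(\theta)\ \le\ \Delta_N\ \le\ \log(1/\underline p)\,\inf\sup_{\theta,p}\mathrm{err}(\theta,p),$$

*where the infima are over policies and estimates.*

Thus one unresolved training label is as harmful, on the exponential scale, as a completely wrong separator.

*Proof.* By the minimax theorem, the optimal $\beta(k)$ in (2) is the posterior mean of $p$ under a least favorable prior $\pi$.

For the upper bound, predict that $Y$ differs from $v_{\hat\theta}(X)$ with probability $\beta(K(\hat\theta))$. Outside the two error events, this is the optimal prediction for known $\theta$. On them, it loses at most $\log(1/\underline p)$ more.

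For the lower bound, we first show that, uniformly in $k$,

$$\int p^k(1-p)^{N-k}d\pi\ge e^{-o(N)}\bar p^k\bar q^{N-k},\qquad\beta(k+1)-\beta(k)\ge e^{-o(N)}.\tag{3}$$

Let $p_k$ be the point of $[\underline p,\bar p]$ nearest to $k/N$. The function $\beta$ is monotone and its risk tends to zero at every $p$, so $\beta(k)=p_k+o(1)$ uniformly.

Let $u(k)$ be the $\pi$-average of $p^k(1-p)^{N+1-k}$, and let $U(k)$ be its maximum over $[\underline p,\bar p]$. Then

$$\frac{u(k+1)}{u(k)}=\frac{\beta(k)}{1-\beta(k)}=(1+o(1))\frac{U(k+1)}{U(k)}.$$

Also $\sum_k\binom{N+1}ku(k)=1$, while the same sum for $U$ lies in $[1,N+2]$. Hence $u(k)=e^{o(N)}U(k)$, which gives the first part of (3).

Taking $k/N$ at the center of a fixed subinterval of $[\underline p,\bar p]$ now shows that this subinterval has prior mass $e^{-o(N)}$. For any $\epsilon>0$, choose two nonadjacent intervals of an $\epsilon$-grid within $4\epsilon$ of $p_k$. Each has posterior mass at least $e^{-O(\epsilon N)-o(N)}$. Therefore $\mathrm{Var}(p|k)\ge e^{-o(N)}$. The second part of (3) follows from

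$$\beta(k+1)-\beta(k)=\frac{\mathrm{Cov}(p,\,p/(1-p)\mid k)}{\mathbf E[p/(1-p)\mid k]}\ge\mathrm{Var}(p|k).$$

Under the prior $\mu\times\pi$, the regret of any learner is at least

$$I(Y;\theta,p|X,\mathcal D)=R_N^\circ+I(Y;\theta|X,\mathcal D).$$

Let $\hat\theta$ be a posterior sample, and put $f(\theta)=P(Y=1|\theta,X,\mathcal D)$. By Pinsker's inequality, the last term is at least $\mathbf E(f(\theta)-f(\hat\theta))^2$. The difference is at least $1-2\bar p$ in absolute value if the clean test labels differ. By (3), it is at least $e^{-o(N)}$ if the counts differ. The first part of (3) transfers this bound from $\pi$ to $\bar p$. □

## 4. ONE DIMENSIONAL LINEAR SEPARATOR

In this section we find the exponent for thresholds. Let $\rho\in(0,1)$ be the unique solution of

$$E_0(\rho)=(1-\rho)E_B,\tag{4}$$

and let $E^*$ be the common value.

The algorithm stops cutting a cell when the remaining labels only just suffice to confirm it. Let $L(z)$ be the current likelihood of $z$, averaged over $p$ uniform on $[\underline p,\bar p]$. Put $s=N^{-1/3}$, $T=\lceil N^{2/3}\rceil$ and $\kappa=(\underline p\,e^{-E_B})^T$. With $n$ labels left, a cell $I$ has the value

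$$V_I=\begin{cases}e^{-nE^*}\big(\int_IL^{1/(1+\rho)}\big)^{1+\rho}&\text{if $I$ is open,}\\ \kappa\,e^{-nE_B}\int_IL&\text{if $I$ is frozen.}\end{cases}$$

Let $W=\sum_IV_I^s$. Let $\xi$ be the largest share $V_I^s/W$ of a frozen cell, or zero if there is none. Define

$$\Psi=(W\varphi(\xi))^{1/s},\qquad\varphi(\xi)=\begin{cases}1&\xi\le1/3,\\ \big(27\xi(1-\xi)^2/4\big)^{1/3}&\xi>1/3.\end{cases}$$

**Algorithm 1** Search and Freeze

1. Initially, after every $T$ labels, and at the end, partition $[0,1]$ into cells. Freeze the cells with $|I|\le e^{-nE_B}$ and leave the others open.
2. Between these times keep the partition fixed, and query a point given by Lemma 4.1.
3. Output a point of the final cell that maximizes $\int_IL$.

**Lemma 4.1.** *There is a query, not interior to a frozen cell, for which the two possible next values of $\Psi$ sum to at most $e^{O(s)}\Psi$.*

*Proof.* Since $\varphi$ is nonincreasing, we get an upper bound by keeping fixed the frozen cell $I^*$ that defines $\xi$.

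As a function of the variables $s\log V_I$, the gradient of $\log(W\varphi)$ is a probability vector $\gamma$. For $\xi\le1/3$, it is the vector of shares. Otherwise $\gamma_{I^*}=1/3$, and the other cells divide $2/3$ in proportion to their shares. This gradient is Lipschitz from $\ell_\infty$ to $\ell_1$ with an absolute constant.

Let the label $y$ multiply $V_I$ by $a_I(y)$. Since $\log a_I(y)=O(1)$, it suffices to obtain $F_0+F_1\le1$, where $F_y=\prod_Ia_I(y)^{\gamma_I}$.

Put $c=\Lambda/2$, so that $e^{E_B}=\cosh c/\cosh(c/3)$. At each $z$, the predictive probability of a flip is at most $\bar p$. This has two consequences.

- If the query is not inside $I$, the two factors $a_I$ are at most $e^{E_B}e^{\pm c_I}/(2\cosh c_I)$ for some $c_I\ge c$. Equality holds for frozen cells. For open cells, use Jensen's inequality and $E^*<E_B$.
- If it is inside an open cell, then $a_I(0)^{1/(1+\rho)}+a_I(1)^{1/(1+\rho)}\le2^{\rho/(1+\rho)}$.

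In both cases $2\sqrt{a_I(0)a_I(1)}\le1$.

Suppose $\xi>1/3$. One endpoint of $I^*$ has $\gamma$-mass between $1/3$ and $2/3$ on its left. Querying it gives

$$F_0+F_1\le e^{E_B}\,\frac{\cosh(\sum_I\pm\gamma_Ic_I)}{\prod_I(\cosh c_I)^{\gamma_I}}.$$

Differentiation shows that lowering all the largest $c_I$ together cannot decrease the right side. We may thus lower them all to $c$, and then the right side is at most one.

Suppose $\xi\le1/3$. With $S=\frac12\log(F_1/F_0)$,

$$F_0+F_1=\cosh S\,\prod_I\Big(2\sqrt{a_I(0)a_I(1)}\Big)^{\gamma_I}.$$

As the query moves from $0$ to $1$, $S$ changes sign. It is continuous across open cells and changes by $2\gamma_Ic_I$ across a frozen cell. If an allowed query has $S=0$, we are done. Otherwise an endpoint of some frozen cell has $|S|\le\gamma_Ic_I$, where $\gamma_I\le1/3$. Since $\cosh(\gamma u)/(\cosh u)^\gamma$ decreases in $u>0$, this query gives $F_0+F_1\le\cosh(\gamma_Ic)/\cosh(c/3)\le1$. □

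The converse adapts Berlekamp's argument. It must avoid ties, since confusing two thresholds with equal counts is not a counting error.

**Lemma 4.2.** *Let $p=\bar p$ and let $\theta$ be uniform on an interval $I$. After $n\le N$ queries, any estimates of $\theta$ and of the number $K$ of flips satisfy, uniformly in $I$ and $n$,*

$$P(\hat K\ne K)+\mathbf E|\hat\theta-\theta|\ge e^{-o(N)}\min\{|I|,e^{-nE_B}\}.$$

*Proof.* We may take the policy to be deterministic. Put $J=\lceil\sqrt N\rceil$ and $\eta_j=|I|N^{-3j}$. We may assume $\mathbf E|\hat\theta-\theta|\le\eta_{J+1}/N$. Then, with probability $1-o(1)$, the final cell has length at most $\eta_{J+1}$. Also with probability $1-o(1)$, $\theta$ is never within an $N^{-2}$ fraction of an end of its current cell.

Let $\sigma_j$ be the first time a query falls within $\eta_j$ of $\theta$. On the preceding events, $\sigma_{J+1}\le n$, and the cell at time $\sigma_{j+1}$ is shorter than $\eta_j$. By averaging, some fixed $j\le J$ has $\sigma_{j+1}-\sigma_j\le N^{2/3}$ with probability $1-o(1)$. Write $\eta=\eta_j$.

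Consider the walks $S_\pm=K_t(\theta\pm\eta)-K_t(\theta)$. A query moves at most one of them, upwards with probability $\bar q$. Assign each walk its own independent sequence of steps. With probability $(\bar q-\bar p)^2$, both sequences have only positive partial sums. So with probability bounded away from zero, $\theta\pm\eta\in I$ and there is a first time $\tau\le n$ at which

$$1\le S_\pm\le N^{2/3}+1.$$

If the final value $S$ of either walk is positive, $\hat K$ is wrong for $\theta$ or for the corresponding neighbor. The neighbor's likelihood is $e^{-\Lambda S}$ times that of $\theta$. Hence

$$3P(\hat K\ne K)\ge\mathbf E\big[e^{-\Lambda S};\ S\ge1,\ \theta\pm\eta\in I\big],\tag{5}$$

where the choice of walk may depend on the outcome.

Put $G=e^{-E_B}$. The *upward* law takes a step $\zeta=+1$ with probability $\bar q^{2/3}\bar p^{1/3}/G$, and has a mean $v>0$. The *downward* law is its reflection. The likelihood ratios of the true law to these laws are $Ge^{\Lambda\zeta/3}$ and $Ge^{2\Lambda\zeta/3}$. Jensen's inequality gives $G\le e^{-\Lambda v/3}$.

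From time $\tau$, use the upward law for both walks until the first time $\tau'$ at which $\min S_\pm\ge v(n-\tau')+N^{2/3}$, or until $\tau'=n$. Then use the downward law for the lower walk and the true law for the other. Let $n_1$ and $n_2$ be the numbers of steps taken under the upward and downward laws.

Under this measure, with probability bounded away from zero, both walks stay positive until $\tau'$ and the downward walk stays within $N^{2/3}/2$ of its drift. Its final value then satisfies

$$1\le S\le v(n-\tau'-n_2)+O(N^{2/3}).$$

On this event the likelihood ratio is at least $G^{n_1+n_2}e^{2\Lambda S/3-o(N)}$. Its product with $e^{-\Lambda S}$ is at least $G^ne^{-o(N)}$, and (5) completes the proof. □

**Theorem 4.3.** *For thresholds, $\Delta_N=\exp(-NE^*+o(N))$, with $E^*$ given by (4).*

In particular, $E^*<E_0(1)<C$. As $\bar p\to1/2$, the ratio $E^*/C$ tends to about $0.37$.

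*Proof.* For the lower bound, let $\theta$ be uniform and $p=\bar p$. Define $a$ by $a/(1-a)=(\bar p/\bar q)^{1/(1+\rho)}$, and put $C_a=\log2-h(a)$. Then $D(a\|\bar p)+\rho C_a=E_0(\rho)$. Take $t=\lfloor NE_B/(E_B+C_a)\rfloor$ and $k=\lfloor at\rfloor$.

Let $I$ be the true cell at time $t$. Each label sequence has at most $t+1$ cells, so

$$P\big(K_t(\theta)=k,\ |I|\le\lambda\big)\le2^t(t+1)\lambda\,\bar p^k\bar q^{t-k}.$$

Choose $\lambda=\binom tk2^{-t-1}/(t+1)=e^{-tC_a+o(N)}$. Then $|I|>\lambda$ with probability at least $e^{-tD(a\|\bar p)-o(N)}$. Reveal $I$ to the learner and apply Lemma 4.2 to the remaining queries. Since $tC_a=(N-t)E_B+O(1)$ and

$$t\big(D(a\|\bar p)+C_a\big)=t(1-\rho)(E_B+C_a)=NE^*+O(1),$$

Theorem 3.1 gives the lower bound.

For the upper bound, run Algorithm 1, first with uniform priors on $\theta$ and $p$. When an open cell $P$ is repartitioned, each new cell $I$ has $V_I\le V_P$. This is clear if $I$ is open. If $I$ is frozen, note that $L$ varies on $P$ by a factor at most $\underline p^{-T}$, and that $|P|>e^{-(n+T)E_B}$. By (4),

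$$V_P\ge\underline p^Te^{-nE^*}|P|^\rho\int_IL\ \ge\ \kappa\,e^{-nE_B}\int_IL.\tag{6}$$

So repartitioning multiplies both $W$ and $W(1-\xi)$ by at most $N+1$. Since $1\le\varphi(\xi)/(1-\xi)^{2/3}\le2$, it multiplies $\Psi$ by at most $(2N+2)^{1/s}$. Together with Lemma 4.1, this gives at every time $t$

$$\sum_{y^t}\Psi\le\exp\big(-NE^*+O(N^{2/3}\log N)\big).\tag{7}$$

At the end all cells are frozen. Every cell other than the output cell has $V_I^s\le W(1-\xi)\le W\varphi(\xi)$, and so $\int_IL\le\Psi/\kappa$. By (7), the output cell is wrong with probability at most $e^{-NE^*+o(N)}$.

A frozen cell is never cut. When it freezes, (6) gives $|I|\int_IL\le V_P/\kappa\le\Psi/\kappa$. Summing over freezing times, the expected length of the true final cell is also at most $e^{-NE^*+o(N)}$. A correct cell gives the correct count, so the average of $\mathrm{err}$ obeys the same bound.

Finally, the likelihood at any fixed $p$ is $O(N)L$. For a fixed $\theta$, run the algorithm on $(\theta+\omega)/2$, where $\omega$ is a known uniform variable on $[0,1]$. This target has density at most two. Features outside $[0,1]$ can be replaced by the nearest endpoint. Theorem 3.1 now applies. □

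## 5. MULTIDIMENSIONAL LINEAR SEPARATORS

In this section we treat homogeneous separators. For fixed $d\ge2$, let $\underline E_d$ and $\overline E_d$ be the lower and upper limits of $-\frac1N\log\Delta_N$ as $N\to\infty$.

### 5.1. Posterior Matching with Simplex Confirmation

As in [1], the algorithm locates coordinates successively. It then confirms a cell that has about one facet per coordinate.

After a random rotation, $w$ is uniform on the sphere. Index its coordinates by $0,\dots,d-1$. Put $\eta=e^{-k}$ and $z_i=\eta^{-1}\log|w_i/w_0|$. Except with probability $O(e^{-k})$, all $|z_i|\le k/\eta$. Divide the nonzero indices into blocks of at most $\nu$ indices.

**Algorithm 2** Search and Confirm (one attempt on one block)

1. Estimate the signs $s_i$ of $w_0$ and of the block's coordinates by majority votes, with $\epsilon k$ labels each.
2. Estimate each $n_i=\lfloor z_i\rfloor$ using $(1+\epsilon)k/C+\epsilon k$ comparisons of $z_i$ with integers.
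3. Put $u_i=s_ie^{-\eta n_i}w_i$, with $n_0=0$. Order the block's $u_i$ by pairwise majority votes, with $\epsilon k/\nu$ labels each.
4. Test each inequality in $u_0<u_{(1)}<\dots<u_{(\nu)}<e^\eta u_0$ with $(1+\epsilon)k/C_1$ labels. Accept if all tests pass. Otherwise repeat the attempt.

**Theorem 5.1.** $\displaystyle\liminf_{d\to\infty}d\,\underline E_d\ge(1/C+1/C_1)^{-1}$.

*Proof.* Every comparison above is a homogeneous linear query. The inequalities in step 4 force all $u_i>0$. If true, they determine the signs and the integer parts of all $z_i$ and $z_i-z_j$ in the block. They therefore determine the clean label of every query in every attempt on that block. Correct results for all blocks give the exact count, and an estimate within angle $O(\eta)$ of $w$.

In step 2, run PM designed for $\bar p$ for $(1+\epsilon)k/C$ queries, with target $n_i$ and a uniform initial density on an interval of length $O(k/\eta)$. The question "$n_i\ge x$?" is the same as "$z_i\ge\lceil x\rceil$?". By Chernoff's bound, the final density at $n_i$ exceeds one except with probability $e^{-\Omega(k)}$, for every $p\le\bar p$.

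This density has $O(k)$ constant pieces, so it exceeds one at only $O(k)$ integers. Noisy binary search among $j$ candidates has error at most $\delta$ after $O(\log(j/\delta))$ comparisons [15]. Thus the remaining $\epsilon k$ queries find $n_i$ except with probability $e^{-\Omega(k)}$.

In step 4, a test passes if at least a fraction $\bar q-\gamma$ of its labels agree with it. For small $\gamma=\gamma(\epsilon)$, a false inequality passes with probability at most $e^{-k}$.

Each attempt is rejected with probability at most $e^{-ck}$, where $c>0$ depends only on $\epsilon$, $\nu$ and $\bar p$. So $\lceil1/c\rceil$ extra attempts, shared by all blocks, suffice except with probability $O(e^{-k})$. Spend unused labels on the sign of $w_0$. We obtain $\mathrm{err}=O(e^{-k})$ with

$$N=(1+O(\epsilon))\,k\left(\left\lceil\frac{d-1}\nu\right\rceil+\left\lceil\frac1c\right\rceil\right)\left(\frac\nu C+\frac{\nu+1}{C_1}\right).$$

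Apply Theorem 3.1. Then let $d\to\infty$, followed by $\nu\to\infty$ and $\epsilon\to0$. □

### 5.2. Converse

**Theorem 5.2.** *For every $d\ge2$,*

$$\overline E_d\le\left(\frac{d-1}C+\frac d{C_1}\right)^{-1}.$$

*Consequently, both $d\,\underline E_d$ and $d\,\overline E_d$ tend to $CC_1/(C+C_1)$ as $d\to\infty$.*

The proof finds $d$ walls around the true separator. Each wall consists of many queries that nearly coincide when viewed from the final cell. The key step shows that they already nearly coincided when they were asked, and so carried almost no information.

*Proof.* Put $m=d-1$. Let $p=\bar p$ and $w\propto(1,\theta)$, with $\theta$ uniform on $[0,1]^m$. On this cube, the probability of disagreement on $X$ is comparable to Euclidean distance. By Theorem 3.1, it suffices to consider deterministic policies with average error at most $e^{-NE}$ for infinitely many $N$, where $E>0$, and to prove

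$$E\big(m/C+(m+1)/C_1\big)\le1.\tag{8}$$

**Step 1: notation and typical behavior.** Set

$$T=\lceil\sqrt N\rceil,\quad M=e^{\sqrt N},\quad\ell=N^{0.6},\quad\Gamma=e^{N^{0.7}},\quad J=\lceil N^{0.1}\rceil,\quad\delta=e^{-N^{0.9}}.$$

Write $a\lesssim b$ for $a\le e^{O(\ell)}b$, with fixed constants depending only on $m$ and $\bar p$.

We use two facts about a convex body $P\subset\mathbb R^m$ [16]. First, $|P-P|\le4^m|P|$. Second, under a surjective affine map $F$ to $\mathbb R^j$, the uniform law on $P$ has image density at most $\binom mj/|F(P)|$. In particular, for a nonzero affine function $g$,

$$\big|\{z\in P:|g(z)|\le\eta\sup\nolimits_P|g|\}\big|\le4m\eta|P|.\tag{9}$$

Query $t$ asks for the sign of an affine function $l_t$. Any $n$ queries make at most $(n+1)^m$ cells. Let $Q_n$ be the true cell after $n$ queries, and put $Q=Q_N$ and $B=Q-Q$.

Divide time into epochs of length $T$. Let $G_t$ be the true cell at the start of the epoch containing query $t$, and let $G_{N+1}=Q$. Write $\|g\|_t=\sup_{G_t}|g|$, and scale $l_t$ so that $\|l_t\|_t=1$. For $a,b\le n$, define

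$$\phi_n(a,b)=\min_c\|l_b-c\,l_a\|_n,\qquad\phi=\phi_{N+1}.$$

This quantity is nonincreasing in $n$. For $\mathcal O\subset\{1,\dots,n\}$, put

$$\mathcal C_i(n,\mathcal O)=\{t>n:\ \phi_t(a,t)\le\Gamma^{-3i}\text{ for some }a\in\mathcal O\}.$$

The *evidence* $\mathrm{ev}(\mathcal S)$ of a set of queries is $\Lambda$ times its number of correct labels minus $\Lambda$ times its number of flipped labels. Thus $\lambda_n(z)=\Lambda(K_n(z)-K_n(\theta))$ is the evidence of those queries up to time $n$ that separate $z$ from $\theta$.

With probability $1-o(1)$ the outcome is *typical*, meaning that the following hold. Integrals are over the cube.

- **(T1)** For all $t$, $|l_t(\theta)|\ge e^{-\ell}$ and $|l_t(\theta)|\ge N^{-2}\|l_t\|_{N+1}$.
- **(T2)** $\mathrm{diam}\,Q\le Ne^{-NE}$, and $\theta+2MB$ lies in the cube.
- **(T3)** $\int e^{-\lambda_n}\le N^{m+2}|Q_n|$ for all $n$, and $\int_{\lambda_N\ne0}e^{-\lambda_N}\le N^{m+3}e^{-NE}|Q|$.
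- **(T4)** $\big|\mathrm{ev}(\mathcal C)-C_1|\mathcal C|\big|\le\ell$ for every $\mathcal C=\mathcal C_i(n,\mathcal O)$ with $i\le J+1$, where $\mathcal O$ is $\{n\}$ or the set of queries separating $Q_n$ from another cell at time $n$.

For (T1), use (9) and a union bound; an epoch has at most $2^T$ possible queries. For (T2), use the assumed error bound, the uniformity of $\theta$ on $Q$, and Markov's inequality.

For (T3), $Q_n$ has posterior mass below $N^{-m-2}$ with probability $O(N^{-2})$. Also, the posterior mass of $\{\lambda_N\ne0\}$ has mean at most $2e^{-NE}$.

For (T4), membership of $t$ is decided before its noise is drawn. Azuma's inequality therefore applies to each of the polynomially many sets.

**Step 2: random rays.** Fix a typical outcome. Draw $u$ uniformly from $B$ and consider the ray $\theta+ru$, $0\le r\le2M$. Let $r_a$ be the parameter at which query $a$ crosses it, if it does. By (T1), $r_a\ge e^{-\ell}/2$. For any set $Z$, a change of variables gives

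$$\mathbf E_u\big|\{r\in[e^{-\ell}/4,2M]:\theta+ru\in Z\}\big|\lesssim|Z|/|Q|.\tag{10}$$

An affine function satisfies $|g|\le(1+4M)\|g\|_{N+1}$ on $\theta+2MB$. Apply this to $l_b-cl_a$ at the crossing of $a$, and use (T1). If $r_a\le M+1$ and $\phi(a,b)\le1/\Gamma$, it follows that $b$ crosses the ray and

$$|r_a-r_b|\lesssim\phi(a,b).\tag{11}$$

The crossings divide the ray into gaps. Call a gap *long* if its length is at least $\delta$. Call the ray *regular* if:

- **(R1)** on each long gap, $\lambda_N=0$ or $\lambda_N\ge NE-2N^{0.9}$;
- **(R2)** $\phi(a,b)\lesssim|r_a-r_b|$ for all crossing queries $a,b$.

All but a fraction $e^{-\ell/2}$ of the rays are regular. Indeed, by (T3) the points whose values are excluded in (R1) have volume at most $N^{m+3}\delta^2|Q|$, and (10) applies.

For (R2), let $g=l_b-(l_b(\theta)/l_a(\theta))l_a$. It vanishes at $\theta$ and has $\|g\|_{N+1}\ge\phi(a,b)$. By (9), except with probability $O(e^{-\ell})$,

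$$e^{-\ell}\phi(a,b)\le|g(\theta+u)|=|l_b(\theta)|\,|1/r_a-1/r_b|\lesssim|r_a-r_b|.$$

Call a ray *blocked* if some long gap with $\lambda_N\ne0$ starts at a parameter at most $M$. Let $r^*$ be the start of the first such gap. Query $a$ is *exposed* if $r_a\le r^*+\Gamma^{-2}$.

**Step 3: near coincidence is visible at query time.** We claim that, with probability $1-o(1)$, at most a fraction $e^{-\ell}$ of the rays are regular and blocked but violate

$$\phi_n(a,b)\le\Gamma\phi(a,b)\quad\text{for all }a,b\le n\le N\text{ with $a$ exposed.}\tag{12}$$

On a violating ray, choose a violation $(n,a,b)$ with $n$ largest. Consider the points $z=\theta+ru$ for which $r\in[r_a-3/\Gamma,\,r_a-1/\Gamma]$ and $r$ is at distance at least $\Gamma^{-2}$ from all crossings. These parameters have total length at least $1/\Gamma$. Each lies in a long gap before $r^*$, so $\lambda_N(z)=0$. We establish two properties of these points.

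*First, $z$ lies in a small set determined at time $n$.* Let $c_n$ and $c$ attain $\phi_n=\phi_n(a,b)$ and $\phi(a,b)$, and put $g=l_b-c_nl_a$. Evaluation at $\theta$ gives $|c-c_n|\le2e^\ell\phi_n$. Since $|l_a(z)|\le6/\Gamma$, the violation gives $|g(z)|\lesssim\phi_n/\Gamma$. Put $\tilde l=l_a/\|l_a\|_n$, $\tilde g=g/\phi_n$ and $G^+=G_n+2M(G_n-G_n)$. Then $z$ belongs to

$$A=\{z\in G^+:\ |\tilde l(z)|\lesssim1/\Gamma,\ |\tilde g(z)|\lesssim1/\Gamma\}.$$

By the choice of $c_n$, we have $\|\alpha\tilde l+\beta\tilde g\|_n\ge\max\{|\beta|,|\alpha|-|\beta|\}$. So if $A$ is nonempty, the image of $G^+$ under $(\tilde l,\tilde g)$ has width at least $1/4$ in every direction. Its area is then bounded below, and the density bound of Step 1 gives $|A|\lesssim\Gamma^{-2}|G_n|$. By (T3), the function $\omega=1_A+\Gamma^{-2}e^{-\lambda_n}$ satisfies

$$\int\omega\lesssim\Gamma^{-2}|G_n|.\tag{13}$$

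*Second, $z$ predicts the later labels well.* Let $\mathcal O$ be the queries up to time $n$ that separate $z$ from $\theta$. They are all exposed. The later separating queries have evidence $x=-\lambda_n(z)$. By (11), they include the nested sets $\mathcal C_i=\mathcal C_i(n,\mathcal O)$.

Define a *cluster* as the set of crossings between two consecutive long gaps. Its length is at most $N\delta$. Every cluster before $z$ has evidence zero.

For $i\le J$, take all clusters that come within $\Gamma^{-3i-2}$ of a crossing in $\mathcal O$. They lie before $z$, and their members up to time $n$ are exactly $\mathcal O$. Hence their later members form a set $\mathcal F_i$ with evidence $x$. By (11), (R2) and the maximality of $n$,

$$\mathcal C_{i+1}\subset\mathcal F_i\subset\mathcal C_i.$$

Either $\mathrm{ev}(\mathcal C_1)\ge2\log\Gamma$, or (T4) gives $|\mathcal C_1|=O(\log\Gamma)$. In the second case, some $i\le J$ has $|\mathcal C_i\setminus\mathcal C_{i+1}|=O(\ell)$, and then $\mathrm{ev}(\mathcal C_i)\ge x-O(\ell)$.

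Let $L_{\le n}$ and $L_{>n}$ be the likelihoods of the earlier and later labels under $\theta$. Let $\tilde L$ be the likelihood of the later labels computed from the clean labels of $z$, reversed on $\mathcal C_i$. Then $L_{>n}=\tilde L\,e^{x-\mathrm{ev}(\mathcal C_i)}$. In both cases, for some $i\le J$,

$$L_{>n}\lesssim\omega(z)\tilde L.\tag{14}$$

Let $Z$ be the set of all points of the cube satisfying (14) for some $(n,a,b,i)$. It depends only on the labels $y^N$ and on $Q$. The pair $(y^N,Q)$ has probability $|Q|L_{\le n}L_{>n}$. Restricting to typical outcomes,

$$\mathbf E\frac{|Z|}{|Q|}\lesssim\sum_{n,a,b,i}\ \sum_{y^n,Q_n}L_{\le n}\int\omega(z)\sum_{y_{n+1}^N,\,Q}\tilde L\ dz.$$

Specify $Q$ by listing which of at most $(T+1)^m$ pieces contains it at the end of each remaining epoch. There are $e^{O(\ell)}$ lists. Once $y^n$, $Q_n$, $z$ and the list are fixed, the clean label that $\tilde L$ uses at time $t$ is a function of $y^{t-1}$. So $\tilde L$ sums to at most one for each list. Moreover,

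$$\sum_{y^n,Q_n}L_{\le n}|G_n|\le2^T(T+1)^m,$$

because the corresponding sum at the start of the epoch equals one. By (13), $\mathbf E[|Z|/|Q|]\lesssim\Gamma^{-2}$.

A violating ray meets $Z$ in length at least $1/\Gamma$. By (10), the probability of a typical outcome with such a ray is $\lesssim1/\Gamma$. Markov's inequality proves the claim.

**Step 4: walls.** Take a regular blocked ray satisfying (12). For $i\le J+1$, choose a point in a long gap on each side of $r^*$, at a distance between $\Gamma^{-3i-2}$ and $2\Gamma^{-3i-2}$ from it. Let $\mathcal W_i$ be the queries crossing between these two points.

Choose $i\ge2$ with $|\mathcal W_{i-1}\setminus\mathcal W_i|\le N/J$, and call $\mathcal W_i$ the *wall* of the ray. Its earliest query $a$ is exposed. By (11), (R2) and (12),

$$\mathcal W_i\setminus\{a\}\subset\mathcal C_i(a,\{a\})\subset\mathcal W_{i-1}.$$

Thus (T4) gives $\mathrm{ev}(\mathcal W_i)=C_1|\mathcal W_i|+o(N)$.

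By (R1), the rise of $\lambda_N$ at $r^*$ forces $|\mathcal W_i|\ge NE/\Lambda-o(N)$. So $\mathrm{ev}(\mathcal W_i)>0$. This evidence equals $\lambda_N$ at the outer point, and by (R1) it is at least $NE-o(N)$. Therefore

$$|\mathcal W_i|\ge NE/C_1-o(N).\tag{15}$$

Call query $t$ *idle* if one of its sides contains at most a fraction $e^{-\ell}$ of $G_t$. Suppose $t\in\mathcal W_i$ is in a later epoch than $a$. On $G_t$, the function $l_a$ has constant sign and $|l_t-cl_a|\le\Gamma^{-3}$ for some $c$. By (9), $t$ is idle. So all but $T$ queries of a wall are idle.

**Step 5: there are $m+1$ disjoint walls.** Suppose we have $j\le m$ disjoint walls, with earliest queries $a_1,\dots,a_j$. Let

$$P=\{z\in\theta+MB:\ l_{a_i}(z)/l_{a_i}(\theta)\ge1/2\text{ for all }i\le j\}.$$

By (T1), $P$ contains $\theta+B/(4N^2)$. Since $j\le m$, there is a nonzero direction in which none of the $j$ ratios decreases. Translating along it gives $|P|\ge(M-1)(4N^2)^{-m}|B|$.

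Write each $z\in P$ as $\theta+Mu$, and discard three sets:

- points with $\lambda_N(z)=0$, of volume at most $N^{m+2}|Q|$ by (T3);
- points whose ray is irregular or violates (12), of volume at most $2e^{-\ell/2}M^m|B|$;
- points outside the long gaps of their ray. These have $|l_t(z)|\le2\delta$ for some $t$, so their volume is $\lesssim\delta|B|$ by (9).

The total is less than $|P|$. A remaining point gives a regular blocked ray satisfying (12), whose wall crosses at parameters at most $M+1$.

Each query $t$ in the $i$th old wall has $\phi(a_i,t)\le\Gamma^{-3}$. Hence $l_t(z)/l_t(\theta)\ge1/3$, and $t$ cannot cross the new ray before $3M/2$. The new wall is therefore disjoint from the old ones.

By (15), with probability $1-o(1)$ there are at least $(m+1)NE/C_1-o(N)$ idle queries.

**Step 6: counting information.** Reveal the true cell at the end of each epoch, without changing the policy. This adds at most $m\lceil N/T\rceil\log(T+1)=o(N)$ nats.

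Within an epoch, the resulting posterior density is at most $e^{\Lambda T}/|G_t|$. The smaller side of an idle query thus has probability at most $e^{\Lambda T-\ell}$, and its label carries $o(1)$ nats. Any other label carries at most $C$ nats.

The total information about $\theta$ is $\mathbf E\log(1/|Q|)$, which by (T2) is at least $mNE-o(N)$. Hence

$$mNE\le C\big(N-(m+1)NE/C_1\big)+o(N).$$

This proves (8). The last assertion of the theorem follows from Theorem 5.1. □

## 6. DISCUSSION

Under log-loss, a learner that does not know the noise level must resolve its own training labels well enough to count the flips. This requirement determines the regret beyond that of a coin. For thresholds its exponent is exactly the common value in (4). For homogeneous separators it is $(1+o(1))\,CC_1/(d(C+C_1))$, where $N\to\infty$ first and then $d\to\infty$. Both are below the exponents reported in [1] for a fixed noise level, and neither depends on the lower endpoint $\underline p$.

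The results concern flipped labels. Erasures are visible, so their number is always known. The exact exponent for a fixed $d\ge3$ remains open.
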